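# Optimal Generalization Error Bounds for Invariant Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to universal constants, the worst-case generalization error of classifiers that are stable and invariant to a set of input transformations. Sokolić, Giryes, Sapiro and Rodrigues bounded this error by the square root of a covering number of the base space, times the number of classes, over the sample size $m$, provided that every training sample meets a margin. We allow an arbitrary fraction $\varepsilon$ of the samples to miss the margin and prove the bound $9\sqrt{\varepsilon D/m}+28D/m$. Here $D$ is a packing number of the training set modulo the transformations, plus a confidence term. The bound holds for all stable invariant classifiers at once, has no logarithmic factor, and does not involve the number of classes. We also prove a matching lower bound for every base space and every set of transformations. It follows that invariance to $T$ well separated transformations lowers the worst-case error by a factor of order at least $T$, rather than $\sqrt T$, when few samples miss the margin.

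## 1 Introduction

A classifier is useful only if its performance on the training set carries over to new samples. The discrepancy between the two is the *generalization error* (GE). Many tasks are unaffected by transformations such as shifts and rotations of an image, and it is natural to ask how far the GE falls when the classifier shares this invariance.

Sokolić et al. (2017) gave a quantitative answer for stable, that is, Lipschitz, classifiers that fit the training set with a margin. They wrote the input space as the image of a base space under $T$ transformations and applied the robustness theory of Xu and Mannor (2012). Their bound has order $\sqrt{N_{\mathcal Y}\mathcal N/m}$, where $N_{\mathcal Y}$ is the number of classes and $\mathcal N$ is a covering number of the base space. Comparing it with the corresponding bound without invariance, they obtained a gain of $\sqrt T$.

Several later works follow this geometric approach. Zhu et al. (2021) cover the training set in a pseudo-metric induced by the transformations, and Sverdlov et al. (2026) compare invariant models through covering numbers. Kawaguchi et al. (2022) refine the robustness bound so that it counts only the occupied cells of a partition, at the price of a logarithm of the total number of cells. Gains from invariance are also known for kernel regression (Tahmasebi and Jegelka, 2023) and for PAC learning (Shao et al., 2022).

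The sharpest results that bear on stable classifiers come from general learning theory. The fat-shattering dimension of Lipschitz functions is a packing number (Ashlagi et al., 2026). Alon et al. (2026) prove uniform convergence at the exact fat-shattering scale with rate $\sqrt{D/m}$, where $D$ is the dimension plus a confidence term, and Zou (2026) obtains this rate for learning binary partial concept classes. This rate does not improve when the training loss $\varepsilon$ is small.

The better rate $\sqrt{\varepsilon D/m}+D/m$ is known for particular learning rules. Mathiasen et al. (2026) construct one for VC classes. Closest to our work, Hanneke and Kontorovich (2021) prove this rate for stable compression schemes, including a nearest neighbor rule built on a net of the training set. Their results also imply the case $\varepsilon=0$ of our upper bound, up to constants. They do not apply when an arbitrary algorithm, having seen all the data, decides which samples miss the margin. The usual arguments for that situation lose a logarithmic factor (Campi and Garatti, 2011; Gottlieb et al., 2014). For bounds that hold uniformly over a class such a loss can be real: halfspaces require a logarithm, and even homogeneous halfspaces in the plane require $\log\log m$ (Kontorovich and Larsen, 2026).

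We show that stable invariant classifiers suffer no such loss.

### 1.1 Contributions

Our main result is the following.

*With high probability, every stable invariant classifier that misses the margin on a fraction $\varepsilon$ of the training set has GE at most $9\sqrt{\varepsilon D/m}+28D/m$, where $D$ is the packing number of the remaining samples modulo the transformations, plus a confidence term.*

In addition:

- We show that the margin may be chosen after training, and we remove the total number of cells from the robustness bound of Kawaguchi et al. (2022).
- We prove a matching lower bound for every base space, set of transformations and margin.
- We determine the gain from invariance. It has the order of a ratio $R$ of packing numbers when $\varepsilon$ is small, and of $\sqrt R$ when $\varepsilon$ is large. We have $R\ge T$ under a weaker hypothesis than that of Sokolić et al. (2017).

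## 2 Problem Statement

We first fix the learning problem, then define stability and invariance and recall the bound to be improved. Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\asymp$ denotes equality up to universal constant factors.

### 2.1 Generalization Error

The sample space is $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^N$ is a Borel set and $\mathcal Y=[N_{\mathcal Y}]$ with $N_{\mathcal Y}\ge2$. The training samples $s_i=(\mathbf x_i,y_i)$, $i\in[m]$, are independent with an arbitrary common law $P$. A map $f:\mathbb R^N\to\mathbb R^{N_{\mathcal Y}}$ classifies $\mathbf x$ by the largest coordinate of $f(\mathbf x)$. Its probability of error under $P$ is $l_{\exp}(f)$.

**Definition 1 (Score and GE).** The score of $f$ at $(\mathbf x,y)$ is
$$o_f(\mathbf x,y)=\min_{j\ne y}\frac{f(\mathbf x)_y-f(\mathbf x)_j}{\sqrt2}.$$
For a margin $\gamma\ge0$, let
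$$l_\gamma(f)=\frac1m\,\#\{i:o_f(s_i)\le\gamma\},\qquad GE_\gamma(f)=l_{\exp}(f)-l_\gamma(f).$$

When $l_\gamma(f)=0$, the training error vanishes and $GE_\gamma$ is the GE considered by Sokolić et al. (2017). They multiply by $\sqrt2$ in the score and allow equality in the margin condition. Their proof uses the property that a sample meeting the margin $\gamma$ fixes the decision within distance $\gamma$. Our convention provides this property, and we quote their theorem with it.

### 2.2 Stable and Invariant Classifiers

Let $d$ be the Euclidean metric. The input space has the form
$$\mathcal X=\{t(\mathbf x):t\in\mathcal T,\ \mathbf x\in\mathcal X_0\},$$
where $\mathcal X_0$ is the base space and $\mathcal T$ is a set of maps containing the identity. The set $\mathcal T$ need not be finite or a group, and its elements need not be isometries.

**Definition 2 (Stability and invariance).** The map $f$ is *stable* if $\|f(\mathbf x)-f(\mathbf x')\|_2\le d(\mathbf x,\mathbf x')$ for all $\mathbf x,\mathbf x'$. It is *invariant* if $f(t(\mathbf x))=f(\mathbf x)$ for all $\mathbf x\in\mathcal X_0$ and $t\in\mathcal T$.

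In particular, $f$ is stable if its Jacobian has spectral norm at most one everywhere.

**Definition 3 (Covering and packing).** The covering number $\mathcal N(A;d,r)$ is the least number of closed balls of radius $r$ that cover $A$. For a pseudo-metric $\rho$, the packing number $\mathcal M(A;\rho,\gamma)$ is the largest number of points of $A$ whose pairwise distances all exceed $\gamma$.

**Theorem 1 (Sokolić et al., 2017, Theorem 2).** *Suppose that a learning algorithm returns a stable invariant $f$ with $l_\gamma(f)=0$. With probability at least $1-\delta$,*
$$GE_\gamma(f)\le\sqrt{\frac{2\log(2)\,N_{\mathcal Y}\,\mathcal N(\mathcal X_0;d,\gamma/2)}{m}}+\sqrt{\frac{2\log(1/\delta)}m}.\tag{1}$$

### 2.3 Distance Modulo the Transformations

Consider all pseudo-metrics on $\mathbb R^N$ that are at most $d$ and vanish on every pair $(\mathbf x,t(\mathbf x))$ with $\mathbf x\in\mathcal X_0$ and $t\in\mathcal T$. Their pointwise supremum $\rho$ is again such a pseudo-metric, and it is continuous because $\rho\le d$. It is a version of the shortest-path distance used by Zhu et al. (2021).

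**Lemma 1.** *A map $f$ is stable and invariant if and only if $\|f(\mathbf x)-f(\mathbf x')\|_2\le\rho(\mathbf x,\mathbf x')$ for all $\mathbf x,\mathbf x'$. In that case $|o_f(\mathbf x,y)-o_f(\mathbf x',y)|\le\rho(\mathbf x,\mathbf x')$. Moreover,*
$$\mathcal M(\mathcal X;\rho,\gamma)=\mathcal M(\mathcal X_0;\rho,\gamma)\le\mathcal M(\mathcal X_0;d,\gamma)\le\mathcal N(\mathcal X_0;d,\gamma/2).\tag{2}$$

*Proof.* If $f$ is stable and invariant, then $\|f(\mathbf x)-f(\mathbf x')\|_2$ is one of the pseudo-metrics in the supremum. The converse is immediate. The score is a minimum of inner products of $f(\mathbf x)$ with unit vectors, which gives the second claim. The three relations in (2) hold because every point of $\mathcal X$ is at $\rho$-distance zero from a point of $\mathcal X_0$, because $\rho\le d$, and because a ball of radius $\gamma/2$ has diameter at most $\gamma$. ∎

## 3 Generalization Error of Invariant Classifiers

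This section proves the upper bound, shows that it is optimal, and derives the gain from invariance. Complexity is measured on the training samples that meet the margin:
$$\widehat{\mathcal M}_\gamma(f)=\mathcal M\big(\{\mathbf x_i:o_f(s_i)>\gamma\};\rho,\gamma\big).$$

**Theorem 2.** *Fix $\gamma\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every stable invariant $f$ satisfies*
$$GE_\gamma(f)\le9\sqrt{\frac{l_\gamma(f)\,D}{m}}+\frac{28D}{m},\tag{3}$$
*where $D=\widehat{\mathcal M}_\gamma(f)+\lceil\log(1/\delta)\rceil$.*

By (2), $\widehat{\mathcal M}_\gamma(f)$ is at most the covering number in (1). Under the hypothesis of Theorem 1, the rate therefore improves from $1/\sqrt m$ to $1/m$ and the factor $N_{\mathcal Y}$ disappears. Theorem 2 also applies when samples miss the margin and when $\mathcal X_0$ is unbounded.

We deduce it from a statement about the mass that a subsample leaves uncovered. Assign to each $z\in\mathcal Z$ a set $V(z)$ containing $z$, such that $\{(z,z'):z'\in V(z)\}$ is measurable. For $B\subseteq[m]$, let $\alpha(B)$ be the greatest length of a sequence $i_1,\dots,i_n$ in $B$ such that $s_{i_q}\notin V(s_{i_p})$ whenever $p<q$.

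**Theorem 3.** *Fix $V$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $B\subseteq[m]$ satisfies*
$$m\,P\Big(\mathcal Z\setminus\bigcup_{i\in B}V(s_i)\Big)\le k+9\sqrt{ka}+28a,\tag{4}$$
*where $k=m-|B|$ and $a=\alpha(B)+\lceil\log(1/\delta)\rceil$.*

*Proof of Theorem 2.* Take $V(\mathbf x,y)=\{(\mathbf x',y):\rho(\mathbf x,\mathbf x')\le\gamma\}$. Given $f$, let $B=\{i:o_f(s_i)>\gamma\}$, so that $k=m\,l_\gamma(f)$. By Lemma 1 the score is positive on $V(s_i)$ for every $i\in B$. The left side of (4) is therefore at least $m\,l_{\exp}(f)$.

It remains to check that $\alpha(B)\le\widehat{\mathcal M}_\gamma(f)$. Suppose that $i,j\in B$ and $\rho(\mathbf x_i,\mathbf x_j)\le\gamma$. Then $o_f(\mathbf x_j,y_i)$ and $o_f(\mathbf x_j,y_j)$ are both positive, so $y_i=y_j$ and $s_j\in V(s_i)$. Hence the inputs of any sequence in the definition of $\alpha(B)$ have pairwise distances greater than $\gamma$. ∎

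### 3.1 The Mass Left Uncovered by a Subsample

For metric balls and $B=[m]$, the probability in (4) is the missing mass studied by Berend and Kontorovich (2012) and Maurer (2022). The difficulty here is that $B$ is arbitrary.

We describe $B$ by the answers it gives during a greedy scan of the sample, and we chain over the number of answers. Since the first answers already reveal the scale of $k$, no union bound over $k$ is needed. The tools are classical: exponential martingales as in Littlestone (1989), a permutation argument in the spirit of Haussler et al. (1994), and chaining (Dudley, 1978).

*Proof of Theorem 3.* Fix an integer $a\ge2$. We show that, with probability at least $1-e^{-a}$, inequality (4) holds with this $a$ for all $B$ such that $\alpha(B)\le a$. A union bound over $a>\lceil\log(1/\delta)\rceil$ then proves the theorem, the case $B=\emptyset$ being trivial.

**Step 1: Scans.** A *rule* is a set $W$ of at most $a$ positive integers. The scan with rule $W$ starts from $U^0=\mathcal Z$ and reads $s_1,\dots,s_m$ in order. The sample $s_i$ is a *query* if $s_i\in U^{i-1}$. The $n$-th query is *accepted* if $n\in W$ and *rejected* otherwise. If $s_i$ is an accepted query, put $U^i=U^{i-1}\setminus V(s_i)$. In all other cases put $U^i=U^{i-1}$.

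For $j\ge0$ let $n_j=(4^{j+1}+1)a$. Let $\tau_j$ be the time of the $n_j$-th query, or $m$ if there are fewer queries. Define
$$U_j=U^{\tau_j},\qquad u=mP(U_0),\qquad\theta=\min\{1/2,\,2\sqrt{a/u}\},\qquad\lambda_j=4^j\theta,$$
with $\theta=1/2$ if $u=0$. Each $\tau_j$ is a stopping time, and the scan up to $\tau_j$ depends on $W$ only through $W\cap[n_j]$.

**Step 2: One event for all rules.** Suppose that $g_i:\mathcal Z\to(0,\infty)$ is bounded and determined by $s_1,\dots,s_{i-1}$. Since $xe^{1-x}\le1$, successive conditioning gives
$$\mathbb E\,Q\le1,\qquad\text{where } Q=\prod_{i=1}^m g_i(s_i)\exp\Big(1-\int g_i\,dP\Big).\tag{5}$$

Define $Q_0^W$ by taking $g_i=1-\frac13\mathbf 1_{U^{i-1}}$ for $i\le\tau_0$, and $g_i=1-\frac{\theta}{1+\theta}\mathbf 1_{U_0}$ for $i>\tau_0$. This is allowed because $\theta$ is known at time $\tau_0$. Up to that time there are at most $5a$ queries and $U^{i-1}\supseteq U_0$. As $\theta/(1+\theta)\le1/3$, we obtain
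$$\log Q_0^W\ge\frac{\theta u}{1+\theta}-5a\log\frac32-\xi_0\log(1+\theta),\tag{6}$$
where $\xi_0=\#\{i>\tau_0:s_i\in U_0\}$.

For $j\ge1$, define $Q_j^W$ by taking $g_i=1$ for $i\le\tau_{j-1}$, and $g_i=1+\lambda_j\mathbf 1_{\Delta_{j,i}}$ for $i>\tau_{j-1}$, where
$$\Delta_{j,i}=U_{j-1}\setminus U^{\min\{i-1,\tau_j\}}\subseteq U_{j-1}\setminus U_j.$$
With $\xi_j=\#\{i>\tau_{j-1}:s_i\in\Delta_{j,i}\}$, we have
$$\log Q_j^W\ge\xi_j\log(1+\lambda_j)-\lambda_j\,mP(U_{j-1}\setminus U_j).\tag{7}$$

For each $j\ge0$, the variable $Q_j^W$ depends on $W$ only through $W\cap[n_j]$. There are at most $(en_j/a)^a\le(5e4^j)^a$ such sets. By (5), the variable
$$\Phi=\sum_{j\ge0}2^{-j-1}(5e4^j)^{-a}\sum_{W\subseteq[n_j],\ |W|\le a}Q_j^W$$
has mean at most one. So does its average $\bar\Phi$ over the $m!$ orderings of the sample. Thus $\bar\Phi\le e^a$ with probability at least $1-e^{-a}$. From now on we fix a sample with this property and a set $B$ with $\alpha(B)\le a$.

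**Step 3: A good ordering.** In any ordering, the *$B$-scan* accepts a query exactly when its index belongs to $B$. It accepts at most $\alpha(B)\le a$ queries, so it coincides with the scan of some rule. Once a member of $B$ has been read, it lies outside the current uncovered set.

Call $(b,c)$, with $b\notin B$ and $c\in B$, an *open pair* if $s_b$ and $s_c$ are both uncovered just before $s_b$ is read. Let $\Pi$ be the number of open pairs.

If $(b,c)$ is open, then $c$ comes after $b$. Exchanging their positions leaves the earlier part of the scan unchanged and makes $c$ an accepted query. The exchange is a bijection on orderings, so under a uniformly random ordering
$$\Pr\big((b,c)\text{ is open}\big)\le\Pr(c\text{ is accepted}).$$
Summing over $c\in B$ and over the $k$ choices of $b$ gives $\mathbb E\,\Pi\le ka$.

By Markov's inequality, each of the events $\Pi>2ka$ and $\Phi>2e^a$ occurs for strictly fewer than half of the orderings. Choose an ordering that avoids both, renumber the sample accordingly, and let $W$ be the rule of its $B$-scan. Since $a\ge2$, for all $j\ge0$ we have
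$$\log Q_j^W\le(j+2)\log2+a(2+\log5+j\log4)\le(4.31+1.74j)\,a.\tag{8}$$

For $j\ge1$, let $H_j$ be the number of $i\in B$ with $s_i\in U_{j-1}\setminus U_j$, and let $A_j$ be the number of these that are accepted. Then $\sum_jA_j\le a$. Because $U_j=U^m$ for large $j$,
$$G:=\#\{i\in B:s_i\in U_0\}=\sum_{j\ge1}H_j.$$

An index $i$ counted by $H_j$ satisfies $i>\tau_{j-1}$. Hence $n_{j-1}$ queries have occurred by time $\tau_{j-1}$, and at least $n_{j-1}-a=4^ja$ of them were rejected. Each rejected one forms an open pair with $i$. Therefore $a\sum_j4^jH_j\le\Pi\le2ka$, which gives
$$\sum_{j\ge1}4^jH_j\le2k,\qquad G\le k/2.\tag{9}$$

Suppose that such an index has $s_i\notin\Delta_{j,i}$. Then $s_i\in U^{\min\{i-1,\tau_j\}}$. Since $s_i\notin U_j$, the minimum equals $i-1$, so $s_i$ is a query and is accepted. This proves the first of the following inequalities, and the second is immediate from the definitions:
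$$\xi_j\ge H_j-A_j\ge0\quad(j\ge1),\qquad\xi_0\le k+G.\tag{10}$$

**Step 4: Summing the chain.** Let $v$ be the left side of (4). We may assume $v>\max\{k,16a\}$, since otherwise (4) holds. Only members of $B$ are accepted, so $mP(U_j)\ge v$ for all $j$. In particular $u\ge v$, and hence
$$\theta=2\sqrt{a/u},\qquad\theta k\le2\sqrt{ka},\qquad a/\theta=\tfrac12\sqrt{au}.$$

By (6), (8) and (10),
$$\frac{\theta u}{1+\theta}\le(k+G)\log(1+\theta)+6.4a.$$
Multiply by $(1+\theta)/\theta$, and use $(1+\theta)\log(1+\theta)\le\theta+\theta^2/2$ and $G\le k/2$. This gives
$$u\le k+G+1.5\sqrt{ka}+6.4a+3.2\sqrt{au}.\tag{11}$$
Completing the square,
$$(\sqrt u-1.6\sqrt a)^2\le1.5k+1.5\sqrt{ka}+8.96a\le(1.25\sqrt k+3\sqrt a)^2,$$
so that
$$\sqrt u\le1.25\sqrt k+4.6\sqrt a.\tag{12}$$

For $j\ge1$, combine (7), (8) and (10) with $\log(1+\lambda)\ge\lambda-\lambda^2/2$, which holds for all $\lambda\ge0$:
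$$mP(U_{j-1}\setminus U_j)\ge H_j-A_j-\frac{\lambda_jH_j}2-\frac{(4.31+1.74j)\,a}{4^j\theta}.$$
The left sides sum to at most $u-v$. Using (9) and $\sum_{j\ge1}(4.31+1.74j)4^{-j}<2.4$, we get
$$u-v\ge G-a-\theta k-2.4a/\theta\ge G-a-2\sqrt{ka}-1.2\sqrt{au}.\tag{13}$$

Subtract (13) from (11). The term $G$ cancels, and (12) yields
$$v\le k+3.5\sqrt{ka}+7.4a+4.4\sqrt{au}\le k+9\sqrt{ka}+28a.\qquad∎$$

**Remark 1.** When no sample misses the margin, the classical martingale argument suffices and gives a better constant. Accept every query and apply Markov's inequality to (5) with $g_i=1-(1-e^{-1})\mathbf 1_{U^{i-1}}$. With probability at least $1-\delta$, this gives $(1-e^{-1})mP(U^m)\le\alpha([m])+\log(1/\delta)$. Every stable invariant $f$ with $l_\gamma(f)=0$ then satisfies
$$GE_\gamma(f)\le1.6\,\frac{\widehat{\mathcal M}_\gamma(f)+\log(1/\delta)}m.$$
This is smaller than the right side of (1) whenever the latter is at most one.

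### 3.2 Data-Dependent Margins and General Losses

In practice the margin is read off the trained classifier. This is permitted if we use the packing number of the whole training set, $\widehat{\mathcal M}(\gamma)=\mathcal M(\{\mathbf x_1,\dots,\mathbf x_m\};\rho,\gamma)$.

**Theorem 4.** *With probability at least $1-\delta$, inequality (3) holds for all $\gamma\ge0$ and all stable invariant $f$ with*
$$D=8\widehat{\mathcal M}(\gamma)+10\log(12/\delta)+5.$$

*Proof.* Let $\mu(\gamma)=\mathbb E\,\widehat{\mathcal M}(\gamma)$. The variable $\widehat{\mathcal M}(\gamma)$ is the size of the largest subsample with a hereditary property. Such variables are self-bounding and therefore satisfy
$$\log\mathbb E\,e^{\lambda\widehat{\mathcal M}(\gamma)}\le\mu(\gamma)(e^\lambda-1)\qquad\text{for all }\lambda\in\mathbb R\tag{14}$$
(Boucheron et al., 2013, Section 3.3 and Theorem 6.12).

Both $\widehat{\mathcal M}$ and $\mu$ are nonincreasing and right-continuous. Hence the nonempty sets $I_n=\{\gamma\ge0:n-1<\mu(\gamma)\le n\}$, $n\ge1$, partition $[0,\infty)$ into intervals that contain their left endpoints $\gamma_n$. Put $L=\log(12/\delta)$. For each such $n$ we exclude three events.

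- The bound of Theorem 2, with margin $\gamma_n$ and confidence parameter $e^{-n-L}$, fails.
- $\widehat{\mathcal M}(\gamma_n)>3n+L$. By (14) with $\lambda=1$, this has probability at most $e^{-n-L}$.
- $\inf_{\gamma\in I_n}\widehat{\mathcal M}(\gamma)<(n-1)/2-L$. By (14) with $\lambda=-1$ and monotone convergence, this has probability at most $e^{-(n-1)/10-L}$.

The total excluded probability is at most $12e^{-L}=\delta$. Outside these events, take $\gamma\in I_n$ and use the bound at $\gamma_n$. Its complexity term is at most $4n+2L+1$, and $n\le2\widehat{\mathcal M}(\gamma)+2L+1$. The claim follows because $l_{\gamma_n}(f)\le l_\gamma(f)$. ∎

The proof of Theorem 3 works on any measurable sample space. It therefore also strengthens the robustness theory behind Theorem 1.

**Corollary 1.** *Let $D=\alpha([m])+\lceil\log(1/\delta)\rceil$. With probability at least $1-\delta$, the following holds for every $\eta\ge0$ and every measurable loss $l:\mathcal Z\to[0,1]$, with sample mean $l_{\rm emp}$. If $l(z)\le l(s_i)+\eta$ for all $i$ and all $z\in V(s_i)$, then*
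$$\int l\,dP\le l_{\rm emp}+\eta+9\sqrt{\frac{l_{\rm emp}D}{m}}+\frac{28D}{m}.$$

*Proof.* Let $p_r$ be the fraction of samples with $l(s_i)>r$. Theorem 3 with $B=\{i:l(s_i)\le r\}$ gives $P(l>r+\eta)\le p_r+9\sqrt{p_rD/m}+28D/m$. Integrate over $r\in[0,1]$ and apply Jensen's inequality. ∎

Let $V(z)$ be the cell containing $z$ in a partition into $K$ cells. Then $\alpha([m])$ is the number $K_S$ of occupied cells. Theorem 1 of Kawaguchi et al. (2022) has a leading term of order $\sqrt{K_S\log(2K/\delta)/m}$. Corollary 1 replaces the product $K_S\log(2K/\delta)$ by the sum $K_S+\lceil\log(1/\delta)\rceil$ and gains the factor $\sqrt{l_{\rm emp}}$ in that term.

### 3.3 Optimality

Fix $m$, $\gamma$ and $\delta$. Let $\Gamma_{\mathcal T}(\varepsilon)$ be the infimum of the numbers $\Gamma$ with the following property: for every $P$, with probability at least $1-\delta$, all stable invariant $f$ with $l_\gamma(f)\le\varepsilon$ have $GE_\gamma(f)\le\Gamma$. This is the best distribution-free guarantee that covers every algorithm returning such classifiers.

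**Theorem 5.** *Let $M=\mathcal M(\mathcal X_0;\rho,\gamma)$ satisfy $2\le M<\infty$. Let $m\ge2$, $\delta\le1/100$, and $\varepsilon=k/m\le1/4$ for an integer $k\ge0$. With $D=M+\log(1/\delta)$,*
$$\Gamma_{\mathcal T}(\varepsilon)\asymp\min\Big\{1,\ \sqrt{\frac{\varepsilon D}m}+\frac Dm\Big\}.$$

*Proof.* The upper bound follows from Theorem 2 and (2).

For the lower bound, let $h=\min\{M-1,m\}$. Choose $\mathbf a_0,\dots,\mathbf a_h\in\mathcal X_0$ whose smallest pairwise $\rho$-distance $\gamma'$ exceeds $\gamma$, and fix $0<\eta<\gamma'-\gamma$. For a subset $A$ of these points, put
$$g(\mathbf x)=\min\{\rho(\mathbf x,A),\gamma'\}-\eta,\qquad f_A=\big(g/\sqrt2,\,-g/\sqrt2,\,-2\gamma',\dots,-2\gamma'\big),$$
with $\rho(\mathbf x,\emptyset)=\infty$. By Lemma 1, $f_A$ is stable and invariant. Its score for the label 1 equals $g$, which is negative on $A$ and exceeds $\gamma$ on the other chosen points.

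We use laws supported on the chosen points, all with label 1, and place any unassigned mass on $\mathbf a_0$. Writing $P_m$ for the empirical law, we have $l_\gamma(f_A)=P_m(A)$ and $GE_\gamma(f_A)=P(A)-P_m(A)$. Let $N_i$ count the samples at $\mathbf a_i$. Three standard binomial estimates finish the proof.

*(a) Unseen points.* Give mass $1/m$ to each of $\mathbf a_1,\dots,\mathbf a_h$, and let $A$ consist of those that are not sampled. Since $\mathbb E|A|\ge h/4$ and $|A|\le h$, we have $|A|\ge h/8$ with probability at least $1/8$. Thus $\Gamma_{\mathcal T}(\varepsilon)\ge h/(8m)$.

*(b) Undersampled points.* Suppose that $k\ge h$. Give mass $p=\varepsilon/h$ to each of $\mathbf a_1,\dots,\mathbf a_h$, and let $A$ consist of those with $N_i<mp$. Then $P_m(A)\le\varepsilon$, and
$$m\,GE_\gamma(f_A)=Y:=\sum_{i=1}^h(mp-N_i)_+.$$
Each $N_i$ has variance $\sigma^2\ge mp/2\ge1/2$ and fourth central moment at most $\sigma^2+3\sigma^4\le5\sigma^4$. Hölder's inequality gives $\mathbb E|N_i-mp|\ge\sigma/\sqrt5$. Hence $\mathbb EY\ge h\sigma/\sqrt{20}$, while $\mathbb EY^2\le h^2\sigma^2$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $1/80$. Thus
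$$\Gamma_{\mathcal T}(\varepsilon)\ge\sqrt{\varepsilon h/(160m)}.$$
For $k<h$ this inequality already follows from (a).

*(c) The confidence term.* Let $L=\min\{\log(1/\delta),m\}$ and $w=\max\{\sqrt{kL},L\}/5$. Give $\mathbf a_1$ the mass $p=(k+w)/m\le1/2$, and let $A=\{\mathbf a_1\}$. If the mass were $k/m$, the event $N_1\le k$ would have probability at least $1/2$, because an integer binomial mean is a median. The Cauchy–Schwarz inequality applied to the likelihood ratio gives
$$\frac14\le\Pr(N_1\le k)\Big(1+\frac{(w/m)^2}{p(1-p)}\Big)^m\le\Pr(N_1\le k)\,e^{2w^2/(k+w)}.$$
Since $w^2/(k+w)\le L/5$, we get $\Pr(N_1\le k)\ge\delta^{2/5}/4>\delta$. Thus $\Gamma_{\mathcal T}(\varepsilon)\ge w/m$.

Finally, $h+L\ge\min\{D,m\}/2$, so the three estimates together give the lower bound. ∎

### 3.4 The Gain from Invariance

Let $\Gamma_{\rm id}$ be the same quantity for all stable classifiers on $\mathcal X$. It corresponds to taking $\mathcal X$ as the base space and the identity as the only transformation, so that $\rho=d$. The laws in the proof of Theorem 5 have constant labels, so the lower bound on $\Gamma_{\rm id}$ is attained on tasks that are invariant to $\mathcal T$. Define
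$$R=\frac{\mathcal M(\mathcal X;d,\gamma)}{\mathcal M(\mathcal X_0;\rho,\gamma)}.$$

**Theorem 6.** *Assume the hypotheses of Theorem 5, together with $\log(1/\delta)\le M$ and $RM\le m$. Then*
$$\frac{\Gamma_{\rm id}(k/m)}{\Gamma_{\mathcal T}(k/m)}\asymp\begin{cases}R,&k\le M,\\ R\sqrt{M/k},&M\le k\le RM,\\ \sqrt R,&k\ge RM.\end{cases}\tag{15}$$
*Moreover,*
$$R\ge\min_{\mathbf x\in\mathcal X_0}\mathcal M\big(\{t(\mathbf x):t\in\mathcal T\};d,\gamma\big).\tag{16}$$
*In particular, $R\ge T$ if $\mathcal T$ has $T$ elements and*
$$d(t(\mathbf x),t'(\mathbf x))>\gamma\qquad\text{for all }\mathbf x\in\mathcal X_0\text{ and }t\ne t'.\tag{17}$$

*Proof.* By Theorem 5, $m\Gamma_{\rm id}\asymp\sqrt{kRM}+RM$ and $m\Gamma_{\mathcal T}\asymp\sqrt{kM}+M$. This gives (15).

For (16), take $M$ points $\mathbf a_i\in\mathcal X_0$ with pairwise $\rho$-distances greater than $\gamma$. For $i\ne j$ and any $t,t'\in\mathcal T$,
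$$d(t(\mathbf a_i),t'(\mathbf a_j))\ge\rho(t(\mathbf a_i),t'(\mathbf a_j))=\rho(\mathbf a_i,\mathbf a_j)>\gamma.$$
Packings of the $M$ sets $\{t(\mathbf a_i):t\in\mathcal T\}$ therefore combine into a packing of $\mathcal X$. ∎

Theorem 3 of Sokolić et al. (2017) requires $d(t(\mathbf x),t'(\mathbf x'))>\gamma$ for all pairs $\mathbf x,\mathbf x'\in\mathcal X_0$ and all $t\ne t'$. It also requires that no transformation contract distances. Condition (17) keeps only the case $\mathbf x=\mathbf x'$ of the first requirement and drops the second.

**Remark 2.** The factor $\sqrt T$ of Sokolić et al. (2017) is a ratio of two upper bounds, whereas (15) is a ratio of actual worst-case errors. In their setting, where $k=0$, the gain has order $R\ge T$. The square root appears only when many samples miss the margin.

### 3.5 Illustration

**Translations.** Let $\mathcal X_0$ consist of $n$ images of size $q\times q$, and let $\mathcal T$ be the $q^2$ cyclic shifts. Suppose that the $nq^2$ shifted images have pairwise distances greater than $\gamma$. The distance between orbits is one of the pseudo-metrics defining $\rho$, so $M=n$ and $R=q^2$. In the range of Theorem 6, invariance lowers the worst-case GE of classifiers that meet the margin on all samples by a factor of order $q^2$. The comparison based on (1) gives $q$.

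**Packing and covering.** The last inequality in (2) can lose an exponential factor. Let $\mathcal X_0=\{0,1\}^N$ and $\gamma^2=2N/3$. The Hamming distances among three binary vectors sum to at most $2N$, so $M\le2$.

Now consider a ball of radius $\gamma/2$. Projecting its center onto $[0,1]^N$ only brings it closer to each vertex. The squared distance from a uniform vertex to the projected center is a sum of $N$ independent terms in $[0,1]$, each with mean at least $1/4$. By Hoeffding's inequality it is at most $N/6$ with probability at most $e^{-N/72}$. The covering number in (1) is thus at least $e^{N/72}$, while (3) is bounded independently of $N$.

## 4 Invariant CNNs

We now describe what the results give for convolutional neural networks (CNNs), in which invariance is either built in or learned.

**Invariance by construction.** A network made invariant by pooling over a group becomes stable after division by an upper bound on its Lipschitz constant. This does not change its decisions. Theorem 4 then applies, even if the Lipschitz bound and the margin are both computed after training.

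**Invariance by training.** A network trained with augmented data is in general not exactly invariant, so Theorem 1 does not cover it. The proof of Theorem 2, however, uses invariance only near the training samples.

Let $\mathcal T$ be a finite group of isometries of $\mathbb R^N$. Then $\min_td(t(\mathbf x),\mathbf x')$ is one of the pseudo-metrics defining $\rho$, and by the triangle inequality it equals $\rho$ on $\mathcal X$. For any stable $f$, the inequality $\min_to_f(t(\mathbf x_i),y_i)>\gamma$ therefore makes the score positive on all of $V(s_i)$. Consequently, Theorem 2 holds for *all* stable $f$, invariant or not, once $o_f(s_i)$ is replaced by this minimum in $l_\gamma$ and $\widehat{\mathcal M}_\gamma$. Moreover,
$$\min_{t\in\mathcal T}o_f(t(\mathbf x_i),y_i)\ge o_f(s_i)-\Big(\sum_{t\in\mathcal T}\|f(\mathbf x_i)-f(t(\mathbf x_i))\|_2^2\Big)^{1/2}.$$
The sum on the right is the invariance regularizer proposed by Sokolić et al. (2017). Making it small on most training samples thus yields the invariant bound at a slightly smaller margin.

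## 5 Discussion and Conclusion

The worst-case GE of stable invariant classifiers is governed by one geometric quantity, the packing number of the base space modulo the transformations at the scale of the margin. The upper bound can be evaluated on the training set and adapts to the fraction of samples that miss the margin, with no logarithmic loss. The matching lower bound identifies the gain from invariance as that fraction varies.

These are worst-case statements. A particular algorithm on a particular distribution may do much better, and (3) is uninformative when the margin is so small that most training samples are separated from one another. We have not optimized the constants or evaluated the bounds on trained networks.
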